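# How Much of a Chain of Thought Must Be Taught? The Optimal Cost of Autocurriculum

Claude

*Autonomous unpublished manuscript*

## Abstract

With autocurriculum, a reasoning model needs a number of teacher demonstrations that barely depends on the target accuracy. Each demonstration, however, is $T$ steps long. For Markovian reasoners, recent work reduced the dependence on $T$ to $2^{\tilde O(\sqrt{\log T})}$, whereas $O(\log T)$ suffices if computation is free. We determine the true cost for learners that train by next-token prediction. Suppose the teacher can reveal a chosen intermediate state or point to the first wrong step of an attempt. For a model class of dimension $d$, the optimal number of teacher queries is, up to logarithmic factors,
$$d\cdot 2^{\sqrt{2\log_2 T}}.$$
We also determine how supervision trades off against retraining: with $r=1,2,4,\dots$ rounds of training the optimum is $d\sqrt r\,T^{1/\log_2(2r)}$, until it reaches the value above. With state queries alone the optimum is $d\cdot2^{\Theta(\sqrt{\log T})}$. Assuming subexponentially secure pseudorandom functions, the $2^{\sqrt{2\log_2T}}$ barrier holds for every efficient learner, on an explicit class where next-token prediction takes polynomial time.

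## 1 Introduction

Reasoning models are taught with long chains of thought (CoTs), which a teacher has to supply or check. The cost is a product of two factors: how many problems the teacher works on, and how many steps it supervises in each. The second factor grows in importance as reasoning traces get longer.

Rajaraman et al. (2026a) addressed the first factor. They showed that an *autocurriculum*, in which the learner's own failures decide where the teacher is consulted, needs only $\tilde O(d)$ demonstrations for a class of dimension $d$. That is still $\tilde O(dT)$ supervised steps. Their sequel (2026b) addressed the second factor for reasoners whose current state summarizes the past. By splitting problems into subproblems, it replaces $T$ with $2^{\tilde O(\sqrt{\log T})}$.

This rate looks like the overhead of a particular recursion. With unlimited computation, a logarithmic dependence on $T$ suffices, and one might expect a better curriculum to achieve it efficiently. We therefore ask:

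> *How little supervision can an efficient autocurriculum use on $T$-step problems, and how often must it retrain?*

### 1.1 Contributions

We answer both questions up to logarithmic factors. No curriculum achieves a polylogarithmic dependence on $T$ in general.

**Section 3: Supervised fine-tuning.** We give a recursive curriculum that uses $\tilde O(d\,2^{\sqrt{2\log T}})$ state and first-error queries, and a matching lower bound for every learner that accesses its model class through next-token prediction. The bounds also match when the number of training rounds is limited to any power of two. Surprisingly, improving $T^{1/k}$ to $T^{1/(k+1)}$ takes a doubling of the number of rounds.

With state queries alone, the model of Rajaraman et al. (2026b), we improve the upper bound to $2^{O(\sqrt{\log T})}$, which matches our lower bound up to the constant in the exponent. Under a cryptographic assumption, the lower bound extends to all efficient learners.

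**Section 4: Learning from verifiers alone.** Without a teacher who can reveal intermediate states, the cost is linear in $T$. This holds even with a first-error verifier and a reference model that covers every step.

| Feedback | Previous upper bound | This paper |
|---|---|---|
| State and first-error queries | $d\,2^{\tilde O(\sqrt{\log T})}$ | $\Theta(d\,2^{\sqrt{2\log T}})$ |
| The same, with $r$ rounds | — | $\Theta(d\sqrt r\,T^{1/\log(2r)})$ |
| State queries only | $d\,2^{\tilde O(\sqrt{\log T})}$ | $d\,2^{\Theta(\sqrt{\log T})}$ |
| Verifiers only, step coverage $C$ | $dCT$ (guess and check) | $\Theta(dCT)$ |

*Table 1. Worst-case query complexity, omitting factors polylogarithmic in $d$, $T$, $C$ and the number of states. In the second row, $r\le2^{\sqrt{2\log T}-1}$ is a power of two.*

### 1.2 Organization

Section 2 defines the model. Sections 3 and 4 state the results and explain the main ideas, and Section 5 discusses their limits. Appendix A covers related work. Appendices B and C contain the proofs.

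## 2 Preliminaries

**Basic notation.** We write $\log$ for $\log_2$, and $a\lesssim b$ for $a=O(b)$. The notation $\tilde O$ hides factors polylogarithmic in $d,T,|S|,1/\varepsilon,1/\delta$. Throughout, $T\ge3$.

**Reasoning models.** We use the semiautomaton model of Rajaraman et al. (2026b). A *model* is a map $\pi:S\times\Sigma\to S$, where $S$ is a finite state space and $\Sigma$ is an input alphabet. An *instance* $x=(s_0,w_{1:t})$ of length $t\ge1$ produces the CoT $s_i=\pi(s_{i-1},w_i)$ and the answer $\pi_t(x)=s_t$.

The teacher $\pi^\star$ belongs to a class $\Pi$ of Natarajan dimension $d\ge1$. *Prompts* are instances of length $T$ drawn from a distribution $\rho$. The accuracy of a predictor $f$ is $\Pr_{x\sim\rho}[f(x)=\pi^\star_T(x)]$. For failure probability $\delta$, set
$$\bar d=d\log(dT|S|)+\log(1/\delta).$$

**Supervision and verification.** There are two kinds of *teacher query*. Each costs one unit and accepts any instance $x$, of any length $t$.

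- $\mathtt{State}(x)$ returns $\pi^\star_t(x)$. This is the interactive CoT oracle of Rajaraman et al. (2026b). On a prefix of a prompt, it reveals one intermediate state.
- $\mathtt{Check}(x,\hat s_{1:t})$ returns the first position where $\hat s_{1:t}$ differs from the teacher's CoT, or reports that there is none. This is the feedback used in process supervision (Lightman et al., 2023; Balcan et al., 2026).

The learner also has an *outcome verifier* $\mathcal V$, which says whether a proposed answer to a prompt is correct. In Section 3, calls to $\mathcal V$ are not counted as teacher queries.

**Learning by next-token prediction.** Given a dataset of examples $((s,w),s')$, the oracle $\mathtt{NTP}$ returns a model in $\Pi$ with the fewest errors. The dataset may be arbitrary. A *round* is a batch of calls to $\mathtt{NTP}$ made simultaneously.

An *oracle learner* knows $S,\Sigma,T,d$ and accesses $\Pi$ only through $\mathtt{NTP}$. It sees the full table of each returned model, may use unlimited computation, and may output any predictor. Its *size* $Q$ bounds the total number of states written in all its calls to $\mathtt{State}$, $\mathtt{Check}$, $\mathcal V$ and $\mathtt{NTP}$.

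## 3 SFT: The Cost of Teacher Supervision

### 3.1 Prior Work: Selecting Prompts and Splitting Them

Labeling every step of $O(\bar d)$ prompts and calling $\mathtt{NTP}$ once gives accuracy $3/4$ with $O(\bar dT)$ state queries (Joshi et al., 2025). The algorithm $\mathtt{AutoTune}$ of Rajaraman et al. (2026a) uses $\mathcal V$ to raise the accuracy to $1-\varepsilon$, with only a polylogarithmic increase in teacher queries. Rajaraman et al. (2026b) reach accuracy $1-\varepsilon$ with
$$2^{\tilde O(\sqrt{\log T})}\cdot\frac{d\log|S|\,\log^2(1/\varepsilon)\log(1/\delta)}{\varepsilon}$$
state queries. All three algorithms are oracle learners.

In contrast, a learner that can search all of $\Pi$ for a model matching the final answers reaches accuracy $3/4$ with $O(\bar d)$ queries. This follows from Facts 1 and 2 in Appendix B.

### 3.2 Main Result: The Optimal Trade-off Between Supervision and Retraining

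For $r$ a power of two or $r=\infty$, define
$$\Psi_r(T)=\min\Big\{\sqrt{r'}\;T^{1/\log(2r')}\;:\;r'\in\{1,2,4,\dots\},\ r'\le r\Big\}.$$
Thus $\Psi_1,\Psi_2,\Psi_4,\Psi_8$ have orders $T,T^{1/2},T^{1/3},T^{1/4}$. By Lemma 7, $\Psi_\infty(T)=\Theta(2^{\sqrt{2\log T}})$.

**Algorithm idea.** The learner reconstructs the teacher's CoTs on $n$ prompts while writing nearly all of the steps itself. It cuts the work into pieces, reconstructs a random sample of them, and trains on that sample. The trained model gets most other pieces right, and $\mathtt{Check}$ certifies a long correct stretch with one query. The learner then reconstructs the few pieces that failed. Both reconstructions are recursive calls. This use of a sample and its violators is inspired by Clarkson (1995).

Let $r'=2^{H-1}$ attain the minimum in $\Psi_r(T)$, and set
$$\kappa=\big\lceil T^{1/H}2^{-(H-1)/2}\big\rceil,\qquad K_i=\kappa2^{i-1}\quad(1\le i\le H).$$
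Then $K_1\cdots K_H\ge T$. Cut the steps of each prompt into consecutive *level-$i$ blocks* of length $K_1\cdots K_i$, the last of which may be shorter. A level-0 block is one step. A level-$i$ block has at most $K_i$ *children* at level $i-1$.

> **Algorithm 1: $\mathtt{Recover}_i(U)$**
>
> *Input:* a set $U$ of at most $nK_{i+1}$ level-$i$ blocks. *Output:* all the teacher's transitions in $U$.
>
> 1. If $U$ is empty, return nothing. If $i=0$, query both endpoints of every block and return.
> 2. Let $A$ consist of $nK_i$ independent uniform draws from the children of $U$.
> 3. Set $\hat\pi\leftarrow\mathtt{NTP}(\mathtt{Recover}_{i-1}(A))$ and $B\leftarrow\emptyset$.
> 4. For each block of $U$, query its initial state, roll out $\hat\pi$ to its end, and call $\mathtt{Check}$. If an error is reported, add the child containing it to $B$. Then repeat from the start of the block's next child, if there is one. Abort as soon as $|B|>nK_i$.
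> 5. Return the certified transitions together with $\mathtt{Recover}_{i-1}(B)$.

The full learner draws $n=\Theta(\bar d)$ prompts, applies $\mathtt{Recover}_{H-1}$ to all their level-$(H-1)$ blocks, and calls $\mathtt{NTP}$ on the result.

**Theorem 1 (Upper bound).** *For every $\Pi$, $\pi^\star\in\Pi$ and $\rho$, this learner uses at most $r$ calls to $\mathtt{NTP}$, $\mathrm{poly}(\bar d,T)$ other operations and model evaluations, and*
$$O\big(\bar d\,\sqrt{\log T}\;\Psi_r(T)\big)$$
*teacher queries. With probability at least $1-\delta$, it returns a model in $\Pi$ that reproduces the teacher's entire CoT on at least $3/4$ of the prompts under $\rho$.*

**Theorem 2 (Lower bound).** *Let $d,Q\ge1$, and let $r$ be a power of two or $\infty$. There are a state space with $\log|S|=O(\log(dTQ))$, a prompt distribution, and a random triple $(\Pi,\pi^\star,\mathtt{NTP})$ with $\mathrm{Ndim}(\Pi)=d$ and $|\Pi|\le T^d$, such that the following holds. If an oracle learner of size $Q$ uses at most $r$ rounds and $q$ teacher queries, and has expected accuracy at least $1/2$, then*
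$$q\gtrsim\frac{d\;\Psi_r(T)}{\sqrt{\log T}}.$$

The proofs are in Appendices B.1 and B.2. For learners of polynomial size, the two bounds differ by a factor $O(\log T\log(dT))$. Theorem 2 also shows that a curriculum with $\mathrm{polylog}(T)$ rounds, such as one level of boosting, needs $T^{\Omega(1/\log\log T)}$ queries.

**Proof sketch for Theorem 2.** Most steps of the hard problem are routine. The others, called *marks*, have types $1,\dots,2^H$. Training on one mark of type $j$ teaches the model all types up to $j$. The learner wins if it finds a mark of the last type, and since it may query anywhere, that mark has to be hidden.

We hide the later types behind the earlier ones. Let $L$ be a layout of the first half of the types and $L'$ a layout of the second half. Form
$$L\ \square\ L\ \square\ \cdots\ L\ \boxed{L'}\ L\ \cdots\ \square\ L,$$
with $L'$ in a random slot and all other slots empty. Until the learner masters all of $L$, it fails in every copy of $L$, so a query can test only the slots near its endpoints. Applying this recursively gives $2^H$ types that are hard to learn out of order.

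Finding the slot early at height $i$ skips at most $2^{i-1}$ types, so about $2^i$ slots make the search unprofitable. The total length is then $T\approx2^{H^2/2}$, which gives $2^H\approx2^{\sqrt{2\log T}}$.

### 3.3 Extension to State Queries Alone

Theorem 2 still applies when $\mathtt{Check}$ is unavailable. Algorithm 1 does not, because a rollout can reach the right state through wrong steps. For this case we keep the split-and-compose recursion of Rajaraman et al. (2026b) and use the majority of three of Schapire (1990) at each level.

**Theorem 3 (State queries).** *There is an oracle learner that never calls $\mathtt{Check}$ or $\mathcal V$, uses $\mathrm{poly}(\bar d,T)$ operations, and reaches accuracy $3/4$ with probability at least $1-\delta$ from $O(\bar d\,2^{4\sqrt{\log T}})$ prompts and state queries.*

**Corollary 4 (High accuracy).** *Accuracy $1-\varepsilon$ is achievable with probability $1-\delta$ using either of the following:*

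- *$\tilde O(d\,2^{\sqrt{2\log T}})$ teacher queries and $\tilde O(d/\varepsilon)$ prompts and calls to $\mathcal V$;*
- *$\tilde O(d\,2^{4\sqrt{\log T}})$ state queries and $\tilde O(d\,2^{4\sqrt{\log T}}/\varepsilon)$ prompts and calls to $\mathcal V$.*

Both are proved in Appendix B.3. A state query can replace a call to $\mathcal V$. So the second bound improves the $2^{\tilde O(\sqrt{\log T})}$ dependence of Rajaraman et al. (2026b) in their own model, and Theorem 2 shows that the new exponent has the optimal order.

### 3.4 Extension to All Efficient Learners

A learner might hope to avoid Theorem 2 by inspecting the model class. This does not help in general.

**Assumption (Subexponentially secure pseudorandom functions).** There are $\gamma\in(0,1)$ and a polynomial-time $G:\{0,1\}^\lambda\times\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$ with the following property for all large $\lambda$. For a uniform key $k$, no oracle circuit of size $2^{\lambda^\gamma}$ distinguishes $G(k,\cdot)$ from a random function with advantage above $2^{-\lambda^\gamma}$.

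**Theorem 5 (A computational–statistical gap).** *Under this assumption, for all large $T$ there are an explicit class $\Pi$ and prompt distribution such that:*

1. *$\log|\Pi|$, $\log|S|$ and the time to evaluate one step are $\mathrm{polylog}(T)$.*
2. *$\mathtt{NTP}$ can be implemented on any $m$ examples in time $\mathrm{poly}(m,\log T)$.*
3. *Any learner that trains and predicts in time $T^{\log T}$, and has expected accuracy at least $1/2$ for every $\pi^\star\in\Pi$, needs $\Omega(2^{\sqrt{2\log T}}/\sqrt{\log T})$ teacher queries.*

The proof is in Appendix B.4. By Theorem 1, the optimal query complexity of this class in polynomial time is $2^{\sqrt{2\log T}}$ up to $\mathrm{polylog}(T)$ factors. With unlimited time it is $\mathrm{polylog}(T)$.

## 4 RL: The Cost of Learning from Verifiers Alone

Now remove $\mathtt{State}$, and count all calls to $\mathtt{Check}$ and $\mathcal V$. The learner instead knows a reference model with *step coverage* $C$, meaning that $\pi_{\rm ref}(\pi^\star(s,w)\mid s,w)\ge1/C$ for all $(s,w)$.

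It can reconstruct $O(\bar d)$ CoTs by drawing about $C$ candidates per step and checking each one. This takes $dCT$ calls, up to logarithmic factors. A chain construction in the style of Blum (1994) shows that no curriculum does better.

**Proposition 6.** *Let $C\ge2$ be an integer, $b=\lceil\log_C(8TQ)\rceil$, and $T\ge\max(2b,100)$. There is a random problem with step coverage $C$, $\log|\Pi|=O(d\log(CTQ))$ and $\log|S|=O(\log(dCTQ))$, on which every oracle learner of size $Q$ with expected accuracy at least $1/2$ needs $\Omega(dCT)$ verifier calls.*

The proof is in Appendix B.5. The savings of Section 3 thus rely on the teacher's ability to place the learner in the middle of a correct solution.

## 5 Discussion

Autocurriculum removes almost all dependence of teacher supervision on accuracy, but it cannot do the same for reasoning length. Mistakes that the model still makes can hide the places where it needs further teaching. Uncovering those places takes repeated retraining or a search, and $\Psi_r(T)$ is the best balance between the two.

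**Limitations and open directions.**

*State queries alone.* Without $\mathtt{Check}$, we locate the constant multiplying $\sqrt{\log T}$ in the exponent only between $\sqrt2$ and $4$.

*Structured classes.* Our lower bounds use specially built classes with large state spaces. A class with an efficient online learner making at most $M$ mistakes avoids them, since binary search turns each wrong answer into a counterexample at a total cost of $O(M\log T)$ state queries.

*The cost model.* We count the teacher's replies rather than its computation, and we assume deterministic Markovian reasoning. Stochastic teachers and noisy checks remain open.

## A Related Work

**Learning from chains of thought.** The closest work is that of Rajaraman et al. (2026a,b). From it we take the model, the use of a verifier for boosting, and the idea of splitting at teacher-labeled states. Joshi et al. (2025), Hanneke et al. (2026), Li (2026) and Altabaa et al. (2026) study how many complete CoTs are needed. Doron-Arad et al. (2026) give mistake bounds logarithmic in $T$ from final answers, without computational restrictions. Balcan et al. (2026) use first-error feedback to learn verifiers online.

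**Lower bounds for efficient learners.** Labels that unlock the earlier part of a chain come from Blum's (1994) separation of PAC and mistake-bound learning. Our key tree is that of Goldreich et al. (1986). Hazan and Koren (2016), Kozachinskiy and Steifer (2023), Attias et al. (2025) and Wu (2026) study the limits of optimization oracles in online and transductive learning.

In those settings an adversary orders the examples. Here the learner chooses where to query, and a plain chain is defeated by one query at its end. The new ingredients are the recursive layout that prevents this and the amortized count that gives the exact exponent.

## B Proofs for Main Results

We use three known facts.

**Fact 1** (Natarajan, 1989). $\Pi$ induces at most $(N|S|^2)^d$ labelings of any $N$ inputs.

**Fact 2** (Anthony and Shawe-Taylor, 1993). Suppose a class of $0$–$1$ losses has at most $\Gamma(N)$ patterns on any $N$ points, and draw $m$ i.i.d. points. The probability that some loss has mean above $\eta$ and empirical mean at most $\eta/2$ is at most $4\Gamma(2m)e^{-\eta m/16}$.

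**Fact 3** (Freund, 1995; Rajaraman et al., 2026a, Appendix B.1). There is $k=O(\log(2/\varepsilon))$ with the following property. Suppose a procedure, given $n_0$ prompts from any distribution, reaches accuracy $3/4$ with probability $1-\delta/(2k)$. Then $\mathtt{AutoTune}$ reaches accuracy $1-\varepsilon$ with probability $1-\delta$. It runs the procedure at most $k$ times and uses $\tilde O(n_0/\varepsilon)$ prompts and calls to $\mathcal V$.

Write $\theta_H=T^{1/H}2^{-(H-1)/2}$ and $\psi_H=2^{H-1}\theta_H$, so that $\Psi_r(T)=\min\{\psi_H:2^{H-1}\le r\}$. Lemmas 7–11 are proved in Appendix C.

**Lemma 7.** *The sequence $\theta_H$ is decreasing, and $\theta_H\ge1$ implies $H\le1+\sqrt{2\log T}$. Any $H$ attaining $\Psi_r(T)$ has $\theta_H\ge1$. Moreover, $2^{\sqrt{2\log T}-1/2}\le\Psi_\infty(T)\le2^{\sqrt{2\log T}}$.*

### B.1 The Upper Bound: Proof of Theorem 1

Take $n=\lceil c_0\bar d\rceil$ and $\Gamma=(2nT|S|^2)^d$. Since $d\ln(\bar d/d)\le\bar d$, we have $\ln\Gamma=O(\bar d\log c_0)$. For a large enough absolute constant $c_0$, therefore,
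$$2^H\Gamma e^{-n/2}\le\delta/2\qquad\text{and}\qquad4\Gamma e^{-n/64}\le\delta/2.$$

**Correctness.** Each rollout in line 4 starts at a true state. The transitions before its first error are therefore the teacher's, and at that error $\hat\pi$ mislabels a true transition. So every child outside $B$ is certified, and every child in $B$ contains a true transition that $\hat\pi$ mislabels. Both recursive calls receive at most $nK_i$ blocks. By induction, the output is correct unless some call aborts.

**Probability of aborting.** Fix the prompts and the history before a call at level $i\ge1$. The set $U$ has at most $nK_{i+1}K_i=2nK_i^2$ children. Suppose a model mislabels a true transition in more than $nK_i$ of them. Then $A$ misses all those children with probability at most
$$\big(1-1/(2K_i)\big)^{nK_i}\le e^{-n/2}.$$
By Fact 1, $\Pi$ has at most $\Gamma$ behaviors on the $nT$ true transitions. Since $\hat\pi$ is correct on $A$, this call aborts in line 4 with probability at most $\Gamma e^{-n/2}$. There are fewer than $2^H$ calls, so the total probability is at most $\delta/2$.

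**Accuracy.** The final model reproduces all $n$ CoTs. Whether a model reproduces a CoT depends only on its values at the $T$ true transitions. Fact 2 with $\eta=1/4$ gives the claim, except with probability $4\Gamma e^{-n/64}\le\delta/2$.

**Cost.** Apart from its recursive calls, a call at level $i\ge1$ makes at most $2(|U|+nK_i)\le3nK_{i+1}$ queries. A call at level 0 makes at most $2nK_1$. There are at most $2^{H-1-i}$ calls at level $i$. By Lemma 7, $\kappa\le2\theta_H$ and $H\lesssim\sqrt{\log T}$. The total is at most
$$\sum_{i=0}^{H-1}2^{H-1-i}\cdot3n\kappa2^i=3Hn\kappa2^{H-1}\le6Hn\,\Psi_r(T).$$
By induction, $\mathtt{Recover}_i$ calls $\mathtt{NTP}$ at most $2^i-1$ times. With the final call, this gives at most $2^{H-1}\le r$ calls. ∎

### B.2 The Lower Bound: Proof of Theorem 2

Fix integers $H,\kappa\ge1$ with $3\kappa\le\theta_H$, to be chosen later. Let $R=2^H$ and $\lambda=\lceil\log(12TQ)\rceil$.

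**The layout.** Take a complete binary tree with leaves $1,\dots,R$ from left to right. A node $v$ of height $i\ge1$ has $K_v=\kappa2^{i-1}$ slots and an independent uniform *secret* $\sigma_v\in[K_v]$. A leaf $j$ has the one-symbol word $W_j=j$. A node $v$ with left child $v'$ and right child $v''$ has the word
$$W_v=W_{v'}\,X_1\,W_{v'}\,X_2\cdots X_{K_v}\,W_{v'}.$$
Here $X_{\sigma_v}=W_{v''}$, and every other $X_l$ is a string of zeros of the same length.

The root word has length $\prod_{i=1}^H(\kappa2^i+1)\le(3\kappa)^H2^{H(H-1)/2}\le T$. In particular, $R+1\le3^H\le T$. Pad it with zeros to get a word $W$ of length $T$. Position $t$ is a *mark of type $j$* if $W[t]=j\ne0$.

**The models.** The input alphabet has one letter, which we omit. For each type $i$, independently draw:

- a uniform function $F_i:\{0,1\}^\lambda\times[T]\to\{0,1\}^\lambda$;
- a *password* $p_i$, consisting of the index $i$ and $\lambda$ uniform bits.

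The states are an absorbing state $\bot$ and the tuples $(u,t,z,f)$. Here $u,z\in\{0,1\}^\lambda$, $0\le t\le T$, and $f$ is empty or has the format of a password. States with $t=T$ move to $\bot$. For $0\le j\le R$ and $t\in[T]$, define
$$\pi^{j}(u,t-1,z,f)=\begin{cases}(u,\;t,\;z\oplus F_i(u,t),\;p_i)&\text{if }W[t]=i\text{ with }1\le i\le j,\\(u,\;t,\;z,\;\varnothing)&\text{otherwise.}\end{cases}\tag{1}$$
The teacher is $\pi^R$. A prompt starts at $(u,0,0,\varnothing)$ with $u$ uniform. The oracle $\mathtt{NTP}$ breaks ties toward the smallest $j$.

The full problem consists of $d$ independent copies of this construction on disjoint state spaces. A prompt chooses its copy uniformly, and a model chooses one index in each copy. Hence $|\Pi|=(R+1)^d\le T^d$. On each input, $\pi^j$ changes value at most once as $j$ grows. So two inputs from one copy cannot be shattered, while one suitable input from each copy can. Thus $\mathrm{Ndim}(\Pi)=d$.

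**Reduction to one copy.** All oracles act separately on the copies. Fix a copy $c$ and treat the others as part of the learner's internal randomness. Let $q_c$ be the random number of teacher queries to copy $c$.

Steps beyond position $T$ reveal nothing, so we may assume each query runs from a position $a$ to a position $b$ with $0\le a<b\le T$. Define
$$Z(u,t)=\bigoplus_{t'\le t,\ W[t']\ne0}F_{W[t']}(u,t').$$
Starting from $(u,a,z,f)$, the teacher's third coordinate at position $t$ is $z\oplus Z(u,a)\oplus Z(u,t)$.

A password is *submitted* when it appears in a dataset given to $\mathtt{NTP}$. It is *forged* if the learner writes it in any call before seeing it in a reply from $\mathtt{State}$ or in a returned model.

**Lemma 8 (Oracle replies).** *If a dataset contains no password of type at least $\tau$, then $\mathtt{NTP}$ returns the first minimizer among $\pi^0,\dots,\pi^{\tau-1}$.*

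**Lemma 9 (Guessing).** *A forgery occurs with probability at most $RQ2^{-\lambda}$. The probability that $p_R$ is never submitted and a fresh prompt is answered correctly is at most $(Q+1)2^{-\lambda}$.*

**Cells.** Fix a type $\tau$, with marks at $t_1<\dots<t_m$. These divide $\{0,\dots,T\}$ into the *cells*
$$I_0=[0,t_1),\qquad I_g=[t_g,t_{g+1})\quad(1\le g<m),\qquad I_m=[t_m,T].$$
A cell is *hot* if it contains a mark of type above $\tau$. A node is *open* if $\tau$ lies in its left subtree.

**Lemma 10 (Geometry).** *The cells $I_0$ and $I_m$ are not hot. Every other cell has an address $(v,l)$, with $v$ open and $l\in[K_v]$, and is hot exactly when $\sigma_v=l$. The addresses, and the positions of all marks of type at most $\tau$, are determined by the secrets of the non-open nodes.*

*Let $\omega_\tau(t)=1/K_v$ if the cell of $t$ has address $(v,l)$, and let $\omega_\tau(t)=0$ on $I_0\cup I_m$. Then for every layout and every $t$,*
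$$\sum_{\tau=1}^R\omega_\tau(t)\le H/\kappa.\tag{2}$$

**An observer for each type.** For the analysis, we follow the learner's run while revealing randomness only as needed. Let $Y_g=Z(\cdot,t_g)$ and $Y_0=0$. Observer $\tau$ starts with the following *background*:

- the learner's randomness and prompts;
- all passwords, and the functions $F_j$ for $j<\tau$;
- the secrets of the non-open nodes, and the table $Y_m$.

On a cell $I_g$ that is not hot, $W$ and $Z$ are determined by the background and $Y_g$.

Initially $I_0$ and $I_m$ are *exposed*. To *probe* an unexposed cell $I_g$ with address $(v,l)$, the observer pays $1/K_v$ and tests whether $\sigma_v=l$. If so, it stops with a *hit*. Otherwise it reads $Y_g$, and the cell becomes exposed. The observer handles the learner's calls as follows.

- **State query from $a$ to $b$.** It probes the cell of $a$ and then the cell of $b$, skipping exposed cells. It can then compute the reply.
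- **Check from $a$.** It probes the cell of $a$ if unexposed. It then compares the proposed CoT with the truth through exposed cells. Suppose it reaches the first position $t_g$ of an unexposed cell without finding an error. It then reads $Y_g$, which determines the true state at $t_g$. If the proposed state is correct, it stops and calls the run *lucky*. Otherwise the reply is $t_g$, and it probes $I_g$.
- **Call to $\mathcal V$.** The background determines the reply, since $0\in I_0$ and $T\in I_m$.
- **Round of training.** If a password of type at least $\tau$ is submitted, the observer stops. Otherwise, by Lemmas 8 and 10, the background determines the replies.

The observer also stops when the learner halts. Let $\Lambda_\tau$ be its total payment.

**Lemma 11 (Hits must be paid for).** *Observer $\tau$ stops with a hit with probability at most $4\,\mathbb E\Lambda_\tau$. It calls the run lucky with probability at most $Q2^{-\lambda}$.*

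**Counting skipped types.** Associate two positions with each query in the actual run. The first is its start. The second is the reported error, if there is one, and otherwise its end. For each observer, every probe is of the cell of one of these positions, and each position accounts for at most one probe. By (2), $\sum_\tau\Lambda_\tau\le2Hq_c/\kappa$.

Let $X$ be the number of observers that stop with a hit or a lucky run. By Lemma 11,
$$\mathbb EX\le8H\,\mathbb Eq_c/\kappa+RQ2^{-\lambda}.\tag{3}$$

Suppose that $p_R$ is submitted and there is no forgery. For each $\tau$, consider the first round in which a password of type at least $\tau$ is submitted, and let $j(\tau)$ be the highest type in that round. By Lemma 8, no previously returned model contains $p_{j(\tau)}$. So an earlier state query ended on a mark of type $j(\tau)$.

If $j(\tau)>\tau$, that mark lies in a hot cell. Hot cells are never exposed, so observer $\tau$ has stopped with a hit or a lucky run by the end of that query. Distinct types with $j(\tau)=\tau$ correspond to distinct rounds and distinct state queries. Hence
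$$R\le X+\min(r,q_c).$$

We now combine Lemma 9 with (3) and Markov's inequality for the event $X\ge R/2$. The terms involving $\lambda$ total at most $(R+4)Q2^{-\lambda}\le1/4$. The expected accuracy on copy $c$ is therefore at most
$$\frac14+\frac{16H\,\mathbb Eq_c}{\kappa R}+\Pr\big[\min(r,q_c)>R/2\big].\tag{4}$$
By assumption, the average of (4) over the copies is at least $1/2$. Also $\sum_cq_c\le q$.

**Choice of parameters.** Let $H^*$ be the largest $H$ with $\theta_H\ge3$. It exists because $\theta_1=T\ge3$, and $H^*\lesssim\sqrt{\log T}$ by Lemma 7.

*Case $2r\le2^{H^*}$.* Take $H=\log(2r)$ and $\kappa=\lfloor\theta_H/3\rfloor\ge\theta_H/6$. The last term of (4) vanishes, and $\kappa R\ge\psi_H/3$. Thus
$$q\ge\frac{d\kappa R}{64H}\ge\frac{d\,\Psi_r(T)}{192H}.$$

*Case $r\ge2^{H^*}$.* Take $H=H^*$ and $\kappa=1$. The last term of (4) is at most $2\,\mathbb Eq_c/R$, so $q\ge dR/(72H)$. Finally, $\Psi_r(T)\le\psi_{H+1}=R\,\theta_{H+1}<3R$. ∎

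### B.3 State Queries Alone: Proofs of Theorem 3 and Corollary 4

Let $h=\lceil\sqrt{\log T}\rceil$, $K=2^h$, $\eta=1/(10K)$ and $m_i=\lceil c_0K3^i\bar d\rceil$. Note that $K^h\ge T$.

**The predictors.** Let $\mathcal F_0=\Pi$, acting on instances of length one. A predictor in $\mathcal F_i$ is specified by $f_1,f_2,f_3\in\mathcal F_{i-1}$. It cuts its input word into consecutive pieces of length $K^{i-1}$, the last possibly shorter. It then advances the state through each piece by the majority of $f_1,f_2,f_3$, breaking ties toward $f_1$.

Such a predictor involves $3^i$ models. On $N$ instances of length at most $T$, they are evaluated within a fixed set of at most $NT|S|$ inputs. By Fact 1, $\mathcal F_i$ has at most $\Gamma_i(N)=(NT|S|^3)^{d3^i}$ behaviors there.

**The algorithm.** Given a distribution $P$ on instances of length at most $\min(K^i,T)$, the procedure $\mathtt{Learn}_i(P)$ draws $m_i$ instances. If $i=0$, it labels them and calls $\mathtt{NTP}$.

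Otherwise it cuts each instance into at most $K$ pieces and queries the state at the end of each piece. Every piece is now a labeled instance starting at its true state. Let $P'$ be uniform on these pieces, and write $E_j$ for the set of pieces that $f_j$ answers wrongly. Compute
$$f_1=\mathtt{Learn}_{i-1}(P'),\quad f_2=\mathtt{Learn}_{i-1}\big(\tfrac12P'+\tfrac12P'(\cdot\mid E_1)\big),\quad f_3=\mathtt{Learn}_{i-1}\big(P'(\cdot\mid E_1\cup E_2)\big).$$
Conditioning on an empty set is interpreted as $P'$. Return the corresponding member of $\mathcal F_i$. The full learner is $\mathtt{Learn}_h(\rho)$.

**Accuracy.** Say that a call succeeds if its output has error at most $\eta$ under its input distribution. If the three subcalls succeed, then
$$P'(E_1)\le\eta,\quad P'(E_2)\le2\eta,\quad P'(E_1\cap E_2)\le2\eta^2,\quad P'\big(E_3\cap(E_1\cup E_2)\big)\le3\eta^2.$$
The majority therefore errs on at most $5\eta^2Km_i=\eta m_i/2$ pieces. An instance is answered correctly whenever all its pieces are, so the empirical error is at most $\eta/2$. At level 0 it is zero.

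By Fact 2, the probability that a call fails while all its subcalls succeed is at most $4\Gamma_i(2m_i)e^{-\eta m_i/16}$. We have $\ln\Gamma_i(2m_i)=O(3^i\bar d\log c_0)$ and $\eta m_i/16\ge c_03^i\bar d/160$. For large $c_0$, the probability is thus at most $\delta/3^{h+1}$. There are fewer than $3^{h+1}$ calls, so all succeed with probability at least $1-\delta$.

**Cost.** The number of queries is at most
$$\sum_{i=0}^h3^{h-i}Km_i=O(h\,12^h\bar d)=O(\bar d\,2^{4\sqrt{\log T}}).$$
This also bounds the number $m_h$ of prompts. Evaluating a predictor takes at most $3^hT$ model steps, so the number of operations is polynomial. This proves Theorem 3.

Corollary 4 follows by applying Fact 3 to Theorem 1 with $r=\infty$, and to Theorem 3. ∎

### B.4 All Efficient Learners: Proof of Theorem 5

Use one copy from Appendix B.2, with $\kappa=1$ and $H=H^*$, so that $R>\Psi_\infty(T)/3$. Set $Q=T^{\log T}$ and $\lambda=\lceil(\log T)^{3/\gamma}\rceil$.

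**The class.** Give the root a key of $\lambda$ bits. At an internal node $v$ with key $k_v$, the children receive the keys $G(k_v,0)$ and $G(k_v,1)$. The secret $\sigma_v$ is read from the first $\log K_v$ bits of $G(k_v,2)$. At leaf $j$, set $F_j(u,t)=G(k_j,(u,t))$.

The password $p_j$ now lists $j$ and $k_j$. For each ancestor $v$ having $j$ in its right subtree, it also lists $\sigma_v$ and the key of the left child of $v$.

From $p_j$ one can compute $p_i$ and $F_i$ for every $i\le j$. One can also decide whether a position is a mark of type at most $j$, and find that type, by descending the layout. These computations take $\mathrm{polylog}(T)$ time. So every string $p$ with the format of a password defines a model $\pi^p$ through (1). Let $\Pi$ consist of these models and $\pi^0$. This proves part 1.

**Next-token prediction.** Consider the examples that $\pi^p$ fits, and let $p'$ be the password of highest type in their labels. None of these examples is a step into a mark of $\pi^p$ of higher type, so $\pi^{p'}$ fits them all. If their labels contain no password, then $\pi^0$ fits them all. It therefore suffices to try $\pi^0$ and the passwords appearing in the dataset. This proves part 2.

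**The guarded run.** Draw the root key uniformly and let the teacher be $\pi^{p_R}$. Suppose the learner makes at most $q\le R/2$ teacher queries, since otherwise we are done.

In the *guarded run*, $\mathtt{Check}$ and $\mathcal V$ treat a proposed state as wrong whenever its password index exceeds every index shown so far by $\mathtt{State}$. Call the part of this run before the first reply showing a type at least $\tau$ its *$\tau$-prefix*.

Simulating the $\tau$-prefix never requires a password of type at least $\tau$. Passwords of lower type contain no key on the path from the root to $\tau$. So the simulation uses each of these $H+1$ keys only through calls to $G(k_v,\cdot)$.

Replace these $H+1$ functions by random functions, starting at the root, and call the result *hybrid $\tau$*. In it, the secrets of the open nodes and $F_\tau$ are uniform and independent of each other and of the other data used. Each experiment below has size $\mathrm{poly}(Q,T,\lambda)\le2^{\lambda^\gamma}$. Passing to the hybrid therefore changes the expectation of a $[0,1]$-valued output by at most $\xi=(H+1)2^{-\log^3T}$.

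We use this three times.

1. *The guard rarely matters.* The real and guarded runs differ only if, for some $\tau$, the learner writes $p_\tau$ during the $\tau$-prefix. Test each leaf key written in that prefix against $F_\tau$ at the otherwise unused input $(0,0)$. The true key passes. In hybrid $\tau$, some key passes with probability at most $Q2^{-\lambda}$. So the runs differ with probability at most $R(Q2^{-\lambda}+\xi)=o(1)$.

2. *The last password is needed.* In hybrid $R$, the argument of Lemma 9 applies with "shown" in place of "submitted". So the guarded learner answers a fresh prompt correctly without being shown $p_R$ with probability at most $(Q+1)2^{-\lambda}+\xi=o(1)$.

3. *The last password is hard to find.* Run observer $\tau$ on the $\tau$-prefix, including the probes for the query that ends it. Its background now includes only the passwords of type below $\tau$. Because of the guard, it is never lucky. In hybrid $\tau$, the proof of Lemma 11 gives $\Pr[\text{hit}]\le4\,\mathbb E\Lambda_\tau$. Both the hit and $\Lambda_\tau\in[0,2q]$ are computable from the layout and the prefix. Hence, in the guarded run, $\Pr[\text{hit}]\le4\,\mathbb E\Lambda_\tau+(1+8q)\xi$. By (2), the expected number of observers with a hit is at most $8Hq+o(1)$.

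Suppose $p_R$ is shown. For each $\tau$, the first type shown that is at least $\tau$ either equals $\tau$ or exceeds it. The former holds for at most $q\le R/2$ types, and the latter forces a hit for observer $\tau$. By Markov's inequality, $p_R$ is shown with probability at most $16Hq/R+o(1)$.

The expected accuracy is therefore at most $16Hq/R+o(1)$. Accuracy $1/2$ requires $q\gtrsim R/H$, which proves part 3. ∎

### B.5 Verifiers Alone: Proof of Proposition 6

As before, take $d$ independent copies and analyze one. Let $M=\lfloor T/(2b)\rfloor$, so that $bM\ge T/4$. Fix $k_0\in[C]^{2b}$, and draw $k_1,\dots,k_M\in[C]^{2b}$ uniformly.

**The problem.** A state is $(i,x,y)$, where $x\in[C]^{2b}$ and $y$ is a shorter string. A step appends one symbol to $y$. When $y$ reaches length $2b$, the state becomes $(i+1,y,\varnothing)$. States with $i=M+1$ are absorbing. The reference model appends a uniform symbol, so it has step coverage $C$.

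For $j\in[M]$ and $k\in[C]^{2b}$, define $\pi^{j,k}$ as follows. Its target at stage $i$ is $k_i$ for $i<j$, and $k$ for $i=j$. At a state $(i,k_{i-1},y)$ with $i\le j$ and $y$ a prefix of the target, it appends the target's next symbol. Elsewhere it appends $1$.

The teacher is $\pi^{M,k_M}$, the prompt starts at $(1,k_0,\varnothing)$, and $\mathtt{NTP}$ breaks ties lexicographically in $(j,k)$. The size bounds follow from $C^b\le8CTQ$.

**A simulation.** We announce the strings $k_j$ in order, each once its first half has been found. The simulation assumes $x\ne k_i$ for every state $(i+1,x,y)$ written before $k_i$ is announced, including the final prediction. Suppose $k_j$ is the first unannounced string.

Under this assumption, $\mathcal V$ always rejects. On any dataset, each $\pi^{i,k}$ with $i>j$ agrees with $\pi^{j,k_j}$. So $\mathtt{NTP}$ returns the first minimizer with index at most $j$, and this depends only on announced strings.

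The reply to a check is the first proposed step that disagrees with $\pi^\star$. We may cut the trace at its first step that does not append a symbol. The only uncertain steps then leave states $(j,k_{j-1},y)$, and they spell prefixes of a single string $y'$. The length of the longest common prefix of $y'$ and $k_j$ decides all of them. Compare the two strings from the left, stopping at the first mismatch. If $b$ symbols match, announce $k_j$.

The simulation never consults the second half of an unannounced string. Its assumption therefore fails with probability at most $M(Q+1)C^{-b}\le1/8$.

**Counting guesses.** If the assumption holds, a correct prediction requires finding all $bM$ symbols in the first halves, one after another. Each check makes at most one wrong guess. Complete the guessing arbitrarily if the learner halts early.

The numbers of distinct wrong guesses for the symbols are independent and uniform on $\{0,\dots,C-1\}$. Their sum has mean $\mu=bM(C-1)/2$. By Hoeffding's inequality, it is at most $\mu/2$ with probability at most $e^{-bM/8}\le1/8$.

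The expected accuracy on copy $c$ is thus at most $1/4+2\,\mathbb Eq_c/\mu$. Averaging over the copies gives $q\ge d\mu/8\ge dT(C-1)/64$. ∎

## C Proofs for Supporting Lemmas

### C.1 Proof of Lemma 7

Let $L=\log T$. The quantity $\log\theta_H=L/H-(H-1)/2$ is decreasing, and it is nonnegative exactly when $H(H-1)\le2L$. This condition implies $H\le1+\sqrt{2L}$.

We have $\log\psi_H=L/H+(H-1)/2$. A minimizer $H\ge2$ satisfies $\psi_H\le\psi_{H-1}$, which rearranges to $H(H-1)\le2L$. For $H=1$ we have $\theta_1=T\ge1$.

Finally, $\log\psi_H\ge\sqrt{2L}-1/2$ by the AM–GM inequality, while $H=\lceil\sqrt{2L}\rceil$ gives $\log\psi_H\le\sqrt{2L}$. ∎

### C.2 Proof of Lemma 8

Let $j\ge\tau$. Wherever $\pi^j$ differs from $\pi^{\tau-1}$, it outputs a password of type at least $\tau$, and so it misfits any example there. Thus $\pi^{\tau-1}$ makes no more errors than $\pi^j$. The claim follows from the tie-breaking rule. ∎

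### C.3 Proof of Lemma 9

Fix $j$. Simulate the run until $p_j$ is first shown, treating every written password with index $j$ as different from $p_j$. This simulation does not use the random bits of $p_j$, and it agrees with the real run until $p_j$ is forged. It writes at most $Q$ candidates, so $p_j$ is forged with probability at most $Q2^{-\lambda}$. Summing over $j$ proves the first claim.

Type $R$ has exactly one mark, at some position $t^*$. By Lemma 8, until $p_R$ is submitted the run uses $F_R(u,t^*)$ only for those $u$ that occur in teacher queries or calls to $\mathcal V$. There are at most $Q$ such values, and a fresh prompt has one of them with probability at most $Q2^{-\lambda}$. Otherwise $F_R(u,t^*)$ makes the third coordinate of the answer uniform, and the prediction is correct with probability at most $2^{-\lambda}$. ∎

### C.4 Proof of Lemma 10

We use induction along the path from leaf $\tau$ to the root. The claim for a node $v$ has two parts. First, $W_v$ has no mark of type above $\tau$ before its first $\tau$-mark or after its last. Second, the cells between its $\tau$-marks have addresses as stated. Both are trivial at the leaf.

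If $\tau$ is in the right subtree of $v$, then $W_v$ contains one copy of the right child's word. Every other mark in $W_v$ has type below $\tau$, so the claim carries over.

If $\tau$ is in the left subtree, then $W_v$ contains $K_v+1$ copies of the left child's word. Cells within these copies keep their addresses. For each $l\in[K_v]$, one new cell runs from the last $\tau$-mark of copy $l$ up to the first $\tau$-mark of copy $l+1$. Give it the address $(v,l)$. By induction, its marks of type above $\tau$ can lie only in the slot $X_l$. So it is hot exactly when $\sigma_v=l$. The word $W_v$ begins and ends with the left child's word, which gives the first part.

The positions of the marks of type $j$ depend only on the secrets of ancestors having $j$ in their right subtree. For $j\le\tau$, those ancestors are not open. The addresses were also assigned without using the secret of any open node.

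For (2), note that a cell with address $(v,l)$ lies inside a copy of $W_v$. Copies of words of the same height are disjoint. So, for each height $i$, at most one node $v$ has a copy containing $t$. That node is open for exactly $2^{i-1}$ types, and it contributes at most $2^{i-1}/K_v=1/\kappa$ to the sum. There are $H$ heights. ∎

### C.5 Proof of Lemma 11

The number $m$ of $\tau$-marks does not depend on the secrets. Fix all secrets and all $F_j$ with $j\ne\tau$. For each $u$, the map from $(F_\tau(u,t_g))_{g=1}^m$ to $(Y_g(u))_{g=1}^m$ is a prefix sum followed by a fixed shift, so it is a bijection. Hence $Y_1,\dots,Y_m$ are uniform and independent of each other and of everything we fixed.

Given the background, the tables $Y_1,\dots,Y_{m-1}$ and the secrets of the open nodes are therefore independent and uniform. Until it stops, the observer computes every reply from the background and from what it has read or tested. So, conditional on its history, each unread table is uniform, and each open secret is uniform on its untested values.

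A lucky check must match a uniform string of $\lambda$ bits. There are at most $Q$ checks, which gives the bound $Q2^{-\lambda}$.

Let $N_v$ be the number of probes whose address involves $v$. Before the $i$-th such probe, at most $i-1$ values of $\sigma_v$ have been excluded. For $i\le K_v/2$, this probe is therefore a hit with conditional probability at most $2/K_v$. Using Markov's inequality for the later probes,
$$\Pr[\text{hit at }v]\le\frac2{K_v}\sum_{i\le K_v/2}\Pr[N_v\ge i]+\Pr[N_v>K_v/2]\le\frac{4\,\mathbb EN_v}{K_v}.$$
Summing over the open nodes and using $\Lambda_\tau=\sum_vN_v/K_v$ completes the proof. ∎
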